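# Superlinear Two-Sided Approximations for Obstacle Problems with Regular Free Boundary by Nested Iteration

Claude

*Autonomous unpublished manuscript*

**Summary:** We study Hoppe's active set scheme for the standard finite difference discretization, with step size $h$, of the obstacle problem for the Laplacian on the unit cube. The data are smooth, and the contact set is interior, smoothly bounded and nondegenerate. Started by nested iteration, the scheme gives monotone lower and upper approximations at the cost of one additional linear system per step. Their distance decreases doubly exponentially, uniformly in $h$, down to the level $h^{3-\delta}$ for any fixed $\delta>0$. In the plane, if the curvature of the free boundary has only zeros of finite order, the exact discrete solution is reached after $O(\log\log(1/h))$ steps for almost every constant added to the load.

**AMS Subject Classification:** Primary: 65K15, Secondary: 35R35, 65N06, 65N55

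## 0. Introduction

In [9] Hoppe considers two active set schemes for unilateral variational inequalities with a coercive, strictly T-monotone matrix. For the faster one, Scheme II, he proves monotone convergence and, under strict complementarity, finite termination [9; Thm. 1.2]. The theorem does not bound the number of steps. In his experiments with nested iteration, three steps on the finest grid suffice to identify the contact set.

Scheme II is now also known as Howard's algorithm or the primal-dual active set strategy. For M-matrices its number of steps is at most linear in the number of unknowns (cf. [1]). It converges locally superlinearly [7], but in a neighbourhood which depends on the grid, and the mesh independence theory of [8] does not cover obstacle problems. Papadopoulos and Hintermüller [12] have recently shown that the active set shrinks only layer by layer. From a cold start their iteration counts double with each refinement. With nested iteration they observe no growth, but prove no bound. Multi-grid methods which change the iteration itself, and their linear convergence rates, are surveyed in [6].

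We prove such bounds for Scheme II, with exact solution of the linear systems. We treat the difference Laplacian with smooth data and a regular free boundary (condition (R)). The first active set has to lie within $O(h)$ of the contact set (condition (S)), and nested iteration provides such a set.

* In every dimension $d\ge2$, the solution is enclosed after $\nu\ge\nu_0$ steps with width at most $Ch^2(\exp(-q^\nu)+h^{1-\delta})$, where $q>1$, $C$ and $\nu_0$ do not depend on $h$ (Theorem 3.1).
* For $d=2$ and a free boundary which is nowhere flat (condition (N)), the scheme stops after $O(\log\log(1/h))$ steps for almost every constant added to the load (Theorem 3.2).
* For $d=2$, a constant load and a constant or quadratic obstacle, the latter result needs no assumption on the free boundary (Corollary 4.1).

The reason for the superlinear convergence is arithmetic. Slow convergence forces a long chain of nodes near the free boundary along which the discrete solution grows geometrically. The increments are comparable to scalar products of the normal with integer vectors, and any $d+1$ integer vectors satisfy an integer relation. The counting is modelled on the lemma of Goemans used in Radzik's analysis of Newton's method for fractional optimization [13]. The comparison of the solution with its translates is a discrete relative of Caffarelli's directional monotonicity [3].

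## 1. The Iterative Scheme

Let $\Omega=(0,1)^d$, $d\ge2$, and let $f,\psi\in C^\infty(\bar\Omega)$ with $\psi<0$ on $\partial\Omega$. Let $u$ solve

$$\min(-\Delta u-f,\;u-\psi)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Upper obstacles are covered by a change of sign. We put $v=u-\psi$, $g=-f-\Delta\psi$ and $\Lambda=\{v=0\}$. Our regularity assumption is:

**(R)** $\Lambda$ is the closure of a nonempty open set, $\Gamma=\partial\Lambda$ is a $C^\infty$ hypersurface, and $g>0$ on $\Lambda$.

The step size $h$ runs through the powers of $1/2$. We label grid points by $j\in\mathbb Z^d$ and call $I_h=\{j\mid hj\in\Omega\}$ the set of nodes. Let $P$ denote the mean over the $2d$ neighbours, boundary points included. With $A_h=2d(1-P)=-h^2\Delta_h$ and $f_h=h^2f$, the discrete solution $u_h^*$ is defined by zero boundary values and

$$\min(A_hu_h^*-f_h,\;u_h^*-\psi)=0\quad\text{on }I_h. \tag{1.2}$$

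Steps 1, 2 and 4 below form Scheme II of [9]. Step 3 adds upper bounds and does not influence the iteration.

**Scheme II with upper bounds:**

*Step 1:* Choose $S_0\subseteq I_h$. Set $\nu=0$ and $\bar u_h^{(1)}=+\infty$.

*Step 2:* Set $\nu=\nu+1$. Compute $u_h^{(\nu)}$ with zero boundary values from $u_h^{(\nu)}=\psi$ on $S_{\nu-1}$ and $A_hu_h^{(\nu)}=f_h$ on $I_h\setminus S_{\nu-1}$. Put

$$S_\nu=\{j\in I_h\mid (u_h^{(\nu)}-\psi)(j)\le(A_hu_h^{(\nu)}-f_h)(j)\}. \tag{1.3}$$

*Step 3:* If $\nu\ge2$, let $S^\circ$ consist of the nodes of $S_{\nu-1}$ whose neighbours all lie in $S_{\nu-1}$. Solve $A_hw_h=(f_h-A_hu_h^{(\nu)})^+$ on $I_h\setminus S^\circ$, with $w_h=0$ elsewhere. If $A_h(u_h^{(\nu)}+w_h)\ge f_h$, set $\bar u_h^{(\nu)}=\min(\bar u_h^{(\nu-1)},u_h^{(\nu)}+w_h)$. Otherwise set $\bar u_h^{(\nu)}=\bar u_h^{(\nu-1)}$.

*Step 4:* Stop if $\nu\ge2$ and $S_\nu=S_{\nu-1}$. Otherwise go to Step 2.

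After termination the sequences are continued as constants. Our assumption on the start involves a constant $K$ independent of $h$:

**(S)** The Hausdorff distance between $hS_0$ and $\Lambda$ is at most $Kh$.

We use the scaled quantities

$$x=h^{-2}(u_h^*-\psi),\qquad x^\nu=h^{-2}(u_h^{(\nu)}-\psi),\qquad \gamma=-(f+\Delta_h\psi)/(2d),$$

and $y=Px-\gamma$, $y^\nu=Px^\nu-\gamma$. Then $A_hu_h^*-f_h=2dh^2(x-y)$, and (1.2) reads $x=y^+$. Further, let

$$F=\{j\in I_h\mid x(j)>0\},\qquad W_\nu=S_\nu\cap F,\qquad e^\nu=x-x^\nu,\qquad E_\nu=\max e^\nu .$$

Thus $W_\nu$ is the set of wrongly active nodes. The following facts are essentially known (cf. [1], [9]).

**Lemma 1.1:** *For $\nu\ge1$ we have $x^\nu\le x^{\nu+1}\le x$, $x^{\nu+1}\ge0$ and $S_\nu\supseteq S_{\nu+1}\supseteq I_h\setminus F$. The error $e^{\nu+1}$ vanishes off $F$, equals $x$ on $W_\nu$, and equals $Pe^{\nu+1}$ on $F\setminus W_\nu$. Moreover,*

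$$E_{\nu+1}=\max_{W_\nu}x\quad(\text{zero if }W_\nu=\emptyset),\qquad e^{\nu+1}\le Pe^\nu\ \text{ on }F. \tag{1.4}$$

**Proof:** At each node $x^\nu$ equals $0$ or $y^\nu$, so $S_\nu=\{y^\nu\le0\}$. Hence $x^\nu\le0$ on $S_\nu$ and $x^\nu\le y^\nu$ off $S_\nu$. The maximum principle gives $x^\nu\le x^{\nu+1}$. Since $x\ge0$ and $x\ge y$, it also gives $x^\nu\le x$. Consequently $y^\nu\le y^{\nu+1}\le y$, which proves the inclusions and $x^{\nu+1}\ge(y^\nu)^+$. The remaining assertions follow from $x=y$ on $F$ and the maximum principle. ■

**Remark 1.1:** A function accepted in Step 3 is at least $\psi$ and has nonnegative residual. By the maximum principle on $F$ it lies above $u_h^*$ (cf. [9; Lemma 1.1]). If $W_\nu=\emptyset$ for some $\nu\ge1$, the scheme stops by step $\nu+1$ with $u_h^{(\nu+1)}=\bar u_h^{(\nu+1)}=u_h^*$.

## 2. The Discrete Free Boundary

Throughout this section (R) holds and $h$ is sufficiently small. The letters $c,C$ denote positive constants independent of $h$, and $\ell=\log(1/h)$.

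Let $hD(j)$ be the signed distance from $hj$ to $\Gamma$, negative inside $\Lambda$. Let $n(j)$ be the gradient of the signed distance at $hj$, and put $V(j)=h^{-2}v(hj)$. Fix $c_0>0$ so small that the closed $4c_0$-neighbourhood of $\Gamma$ lies in $\Omega$, and that on it the signed distance is smooth and $g>0$.

The function $v$ is $C^{1,1}$ in the interior of $\Omega$ and smooth up to $\Gamma$ from outside $\Lambda$. It satisfies $\Delta v=g$ off $\Lambda$, and $v=|\nabla v|=0$ on $\Gamma$. Hence, at nodes with $|D|\le4c_0/h$,

$$D(j+\tau)-D(j)=n(j)\cdot\tau+O(h|\tau|^2),\qquad |n(j+\tau)-n(j)|\le Ch|\tau|, \tag{2.1}$$

$$V(j)=\tfrac12g(hj)\,(D(j)^+)^2+O\big(h(D(j)^+)^3\big). \tag{2.2}$$

At all nodes $c(D^+)^2\le V\le C(D^+)^2$ and $\gamma=g/(2d)+O(h^2)$. So there are constants $\gamma_0,\gamma_1>0$ with $|\gamma|\le\gamma_1$ everywhere and $\gamma\ge\gamma_0$ on $\{D\le4c_0/h\}$.

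Let $(X_k)$ be the simple random walk on $\mathbb Z^d$, and let $\sigma$ be its exit time from a set $U\subseteq I_h$. We shall use two elementary facts.

**(a)** If $|e|\le P|e|+b$ on $U$, then $|e(j)|\le\mathbb E_j|e(X_\sigma)|+\mathbb E_j\sum_{k<\sigma}b(X_k)$.

**(b)** If from each node of a set $G$ a lattice path of at most $m$ steps leaves $U$, then the expected number of visits to $G$ before $\sigma$ is at most $m(2d)^m$.

By (2.1), fact (b) applies with bounded $m$ to $G=\{|D|\le H\}$ and $U\subseteq\{D>-H'\}$, for any fixed $H,H'$.

**Lemma 2.1:** *Let $c_0$ be sufficiently small and fix $H>0$. Let $-H<D(j)\le c_0/h$ and $1\le\rho\le c_0/h$, and put $\varphi=D+H+1$. The exit time $\sigma$ from $\{D>-H,\ |\cdot-j|<\rho\}$ satisfies*

$$\mathbb E_j\sigma\le C\rho\,\varphi(j),\qquad \mathbb P_j(|X_\sigma-j|\ge\rho)\le C\varphi(j)/\rho .$$

**Proof:** We have $\mathbb E_j\sigma=\mathbb E_j|X_\sigma-j|^2\le(\rho+1)^2$. Thus the first bound implies the second, and we may assume $\varphi(j)\le\rho$. Then $0\le\varphi\le3\rho$ up to time $\sigma$. By (2.1), $|P\varphi-\varphi|\le Ch$ and $P\varphi^2-\varphi^2\ge 1/d-Ch\rho\ge1/(2d)$. Therefore

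$$\mathbb E_j\sigma/(2d)\le\mathbb E_j\varphi(X_\sigma)^2\le3\rho\,(\varphi(j)+Ch\,\mathbb E_j\sigma).$$

For small $c_0$ the last term is absorbed on the left. ■

Second order estimates in the maximum norm are known (cf. [4]). We include a proof for our setting, because a logarithmic loss would not be admissible.

**Lemma 2.2:** $|x-V|\le C$ *on $I_h$.*

**Proof:** Let $r$ be the distance to the union of the $(d-2)$-dimensional faces of $\Omega$. For such a face let $a,a'$ be the distances to the two adjacent facets. We first show $|\partial_k^4u|\le Cr^{-2}$ in $\Omega\setminus\Lambda$.

Near $\partial\Omega$ the function $\partial_k^2u$ solves $-\Delta\partial_k^2u=\partial_k^2f$, with boundary values $-f$ or $0$ on the open facets. Odd reflection shows $u\in W^{2,p}(\Omega)$ for all finite $p$, so local estimates give $|\partial_k^2u|\le Cr^{-1/2}$. We add arbitrarily small multiples of the harmonic functions $(a+a')/(a^2+a'^2)$ and apply the maximum principle. This shows that $\partial_k^2u$ is bounded. Schauder estimates on balls of radius $r/2$ give the claim.

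The truncation error $Q=PV-V-\gamma=(\Delta_hu+f)/(2d)$ therefore satisfies

$$|Q|\le Ch^2r^{-2}\quad\text{on }\{D>1\}. \tag{2.3}$$

On $\{D<-1\}$ we have $Q=-\gamma<0$. On $\{|D|\le1\}$ we have $Q\le Ch$. This follows from (2.1) and (2.2), because the second difference of $\frac12(s^+)^2$ with increment $n_k$ is at most $n_k^2$.

Let $w_1$ be the sum, over all $(d-2)$-dimensional faces, of

$$(a+a'+2Nh)/\varrho,\qquad \varrho^2=(a+Nh)^2+(a'+Nh)^2 .$$

Each term lies in $[1,\sqrt2]$, has negative Laplacian at least $\varrho^{-2}$, and has fourth derivatives $O(\varrho^{-4})$. For a large constant $N$ we get $w_1-Pw_1\ge ch^2r^{-2}$.

Let $w_2=1-h\chi\sqrt{1+D^2}\ge0$, where $\chi$ is a fixed smooth cut-off function supported near $\Gamma$ and equal to one in a neighbourhood of $\Gamma$. Convexity and (2.1) give $w_2-Pw_2\ge ch\,1_{\{|D|\le1\}}-Ch^2$.

A suitable positive combination $w$ of $w_1$ and $w_2$ is thus bounded, and satisfies $w-Pw\ge Q$ everywhere and $w-Pw\ge|Q|$ on $\{D>1\}$. On $F$ we have $(1-P)(x-V)=Q$, and off $F$ we have $x-V\le0$. Hence $x-V\le w$. On $\{D>1\}$ we have $(1-P)(V-x)\le|Q|$, and elsewhere $V-x\le C$. Hence $V-x\le w+C$. ■

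If $x(j)>0$ and $D(j)\le4c_0/h$, then $Px(j)\ge x(j)+\gamma_0$. Moving repeatedly to a neighbour with largest $x$ gives an *ascending path*, along which $x$ gains at least $\gamma_0$ per step. By Lemma 2.2 such a path leaves $\{D<H\}$ after a bounded number of steps, for any fixed $H$.

Now fix $K_1\ge1$ and put $B=\{j\in I_h\mid 0<x(j)\le K_1\}$. The preceding observation and Lemma 2.2 provide a constant $R\ge2$ such that

$$x=0\ \text{ on }\{D\le-R\},\qquad x>K_1\ \text{ on }\{D\ge R\}. \tag{2.4}$$

Lemma 2.2 determines $x$ on $B$ only up to $O(1)$. Differences of $x$ can be estimated much more accurately.

**Lemma 2.3:** *Let $i,\,i+\tau\in B$ with $0<|\tau|\le h^{-1/4}$, and put $s=n(i)\cdot\tau$. Then*

$$c|s|-Ch\ell|\tau|^2\le|x(i+\tau)-x(i)|\le C|s|+Ch\ell|\tau|^2 .$$

**Proof:** Put $L=c_0/(2h|\tau|)$ and $\omega(j)=h|\tau|^2(1+|j-i|)$. We work in the ball $|j-i|\le3L$. By (2.1) and (2.4), $|s|\le C$ and

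$$D(j+\tau)-D(j)=s+O\big(h|\tau|(|\tau|+|j-i|)\big).$$

The modulus of this difference is bounded by a constant $R_1$. Let $R_2=R+R_1$, and define

$$\xi=x(\cdot+\tau)-x,\qquad Z=V(\cdot+\tau)-V,\qquad \gamma'=\gamma(\cdot+\tau)-\gamma=O(h|\tau|).$$

From $x=y^+$ we obtain

$$\xi=\theta\,(P\xi-\gamma'),\qquad 0\le\theta\le1. \tag{2.5}$$

Here $\theta(j)$ is the difference quotient of the positive part between $y(j)$ and $y(j+\tau)$. We take $\theta=1$ if both values are positive and $\theta=0$ if neither is. Since $y\ge-\gamma_1$,

$$\theta(j)\ge\gamma_0/(\gamma_0+\gamma_1)\quad\text{if }x(j)\ge\gamma_0. \tag{2.6}$$

Let $\pm$ denote the sign of $s$, with $+$ for $s=0$. For any fixed $H\ge R_2$, (2.2) yields

$$|Z|\le C(|s|+\omega)\ \text{ if }|D|\le R_2+1,\qquad \pm Z\ge cH|s|-C_H\,\omega\ \text{ if }H\le D\le H+1, \tag{2.7}$$

where only $C_H$ depends on $H$.

*Upper bound.* The function $\zeta=\xi-Z$ is bounded by Lemma 2.2 and vanishes on $\{D\le-R_2\}$. By (2.5),

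$$\zeta=\theta P\zeta+b,\qquad b=\theta(PZ-\gamma')-Z .$$

On $\{D\ge R_2\}$ we have $\theta=1$, so $b=Q(\cdot+\tau)-Q=O(h^2)$ by (2.3). In the strip $\{|D|<R_2\}$ we have $|b|\le C(|s|+\omega)$.

Let $|j-i|\le L+1$ and $D(j)>-R_2$. We apply (a) on $U=\{D>-R_2,\ |\cdot-j|<L\}$, and Lemma 2.1 with $\varphi(j)\le C(1+|j-i|)$.

* The exit values contribute at most $C\varphi(j)/L\le C\omega(j)$.
* The nodes with $D\ge R_2$ contribute at most $Ch^2L\varphi(j)\le C\omega(j)$.
* By (b), Lemma 2.1 and the strong Markov property, the expected number of visits to the strip at distance at least $\rho$ from $j$ is at most $C\min(1,\varphi(j)/\rho)$. Summation over the integers $\rho\le L$ bounds the expected sum of $|X_k-j|$ over all visits to the strip by $C\ell\varphi(j)$. So the strip contributes at most $C(|s|+\ell\omega(j))$.

Altogether,

$$|\zeta(j)|\le C(|s|+\ell\,\omega(j)),\qquad |j-i|\le L+1. \tag{2.8}$$

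For $j=i$, (2.7) and (2.8) prove the upper bound.

*Lower bound.* The constant in (2.8) does not depend on $H$. By (2.7) we can therefore fix $H$ so large that $\pm\xi\ge|s|-C\ell\omega$ whenever $H\le D\le H+1$ and $|j-i|\le L+1$.

Start the walk at $i$, and let $\sigma$ be the exit time from $\{-R_2<D<H,\ |\cdot-i|<L\}$. By (b), $\mathbb E|X_\sigma-i|\le\mathbb E\sigma\le C$. With $\Pi=\prod_{k<\sigma}\theta(X_k)\in[0,1]$, iteration of (2.5) gives

$$\xi(i)=\mathbb E[\Pi\,\xi(X_\sigma)]+O(h|\tau|).$$

At every exit point we have $\pm\xi\ge|s|\,1_{\{D\ge H\}}-C\ell\omega$. For $D\ge H$ this is the choice of $H$, and for $D\le-R_2$ we have $\xi=0$. At the remaining exit points $|\xi|\le C$ and $\omega\ge c_0/2$. Hence

$$\pm\xi(i)\ge|s|\;\mathbb E[\Pi;\,D(X_\sigma)\ge H]-Ch\ell|\tau|^2 .$$

The ascending path from $i$ stays in $\{D>-R\}$ and reaches $\{D\ge H\}$ in a bounded number of steps. Since $\theta(i)=1$, and (2.6) holds at its later nodes, this path alone contributes a positive constant to the expectation. ■

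Fix $\lambda>1$ and $C_1>0$. A *chain with $p$ links* is a sequence $i_0,\dots,i_p$ in $B$ such that

$$M_k:=\frac{x(i_k)}{x(i_{k-1})}\ge\lambda,\qquad |\tau_k|\le C_1M_k^2\quad\text{for }\tau_k:=i_k-i_{k-1},\quad1\le k\le p. \tag{2.9}$$

Given $0<\delta\le1/4$, we call a link *short* if $M_k\le h^{-\delta/8}$, and *long* otherwise.

**Lemma 2.4:** *Let $h^{1-\delta}\le\varepsilon\le1/16$. A chain with $x(i_0)\ge\varepsilon$ has at most $C\log\log(1/\varepsilon)$ links, where $C$ is independent of $h$ and $\varepsilon$.*

**Proof:** The product of the $M_k$ is at most $K_1/\varepsilon\le K_1/h$. So $p\le C\ell$, and there are at most $16/\delta$ long links. It suffices to treat a run of consecutive short links.

In such a run $|\tau_k|\le Ch^{-\delta/4}$. By (2.1), all normals $n(i_k)$ in the run differ from the first one, say $n$, by $O(\ell h^{1-\delta/4})$. Lemma 2.3 thus holds for these links with $s=n\cdot\tau_k$ and with error terms $O(\ell h^{1-\delta/2})=o(\varepsilon)$. The increment $x(i_k)-x(i_{k-1})$ lies between $(1-1/\lambda)x(i_k)$ and $x(i_k)$. Therefore

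$$c\,x(i_k)\le|n\cdot\tau_k|\le C\,x(i_k). \tag{2.10}$$

Sort the links into the classes $M\le M_k<M^2$, where $M=\lambda,\lambda^2,\lambda^4,\dots$. At most $C\log\log(1/\varepsilon)$ classes occur. We show that each class has a bounded number of members in the run.

Suppose that a class has $dN+1$ members. Taking every $N$-th one gives $k_0<\dots<k_d$ with $x(i_{k_a})\ge M^Nx(i_{k_{a-1}})$ for $1\le a\le d$. The $d+1$ nonzero integer vectors $\tau_{k_a}$ have length at most $C_1M^4$. By Cramer's rule they satisfy a nontrivial relation

$$\sum_a\alpha_a\tau_{k_a}=0,\qquad \alpha_a\in\mathbb Z,\quad|\alpha_a|\le CM^{4d}.$$

Let $a$ be the largest index with $\alpha_a\ne0$. Then $a\ge1$ and $|\alpha_a|\ge1$. Multiplying the relation by $n$ and using (2.10), we find

$$x(i_{k_a})\le CM^{4d}x(i_{k_{a-1}})\le CM^{4d-N}x(i_{k_a}).$$

Since $M\ge\lambda>1$, this bounds $N$. ■

## 3. The Convergence Results

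We first show that a node which stays wrongly active for a long time is the start of a long chain.

**Lemma 3.1:** *Assume (R) and (S). There are constants $K_1,C_1$, $\lambda>1$ and $m\in\mathbb N$ such that, for small $h$:*

*(i) $E_1\le K_1$, and hence $W_\nu\subseteq B$ for $\nu\ge1$;*

*(ii) $E_{\nu+m}\le(1-(2d)^{-m})E_\nu$ for $\nu\ge2$;*

*(iii) every node of $W_{1+pm}$ is the first node of a chain with $p$ links.*

**Proof:** On $S_0$ we have $e^1=x\le C$ by (S) and Lemma 2.2. Off $S_0$ we have $e^1-Pe^1=(-y)^+\le\gamma_1$. This term vanishes unless $x=0$. By Lemma 2.2 and (S), all nodes with $x=0$ lie at bounded lattice distance from $S_0$. Facts (a) and (b) give $E_1\le K_1$ for some $K_1\ge1$, and (i) follows from Lemma 1.1.

By (2.1) and (2.4) there is an $m$ such that from each node of $B$ a path of at most $m$ steps leaves $F$. Let $\nu\ge1$ and $i\in W_{\nu+m}$. Stop the walk from $i$ at the first time $\sigma$ at which it either leaves $F$, or is in $W_\nu$ after at least $m$ steps. We apply the inequality in (1.4) $m$ times, and then the description of $e^{\nu+1}$ in Lemma 1.1. This gives

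$$x(i)=e^{\nu+m+1}(i)\le\mathbb E_i[x(X_\sigma);\,X_\sigma\in W_\nu]. \tag{3.1}$$

The event on the right has probability at most $\vartheta_0=1-(2d)^{-m}$, which proves (ii).

Lemma 2.1 and (2.4) give $\mathbb P_i(|X_\sigma-i|\ge\rho)\le C/\rho$ for $1\le\rho\le c_0/h$. This extends to all $\rho\ge1$, since the grid has diameter $O(1/h)$. Hence $\mathbb E_i|X_\sigma-i|^{1/2}\le C_2$. Choose $\lambda>1$ and $c_1>0$ with $\lambda(\vartheta_0+c_1C_2)<1$. By (3.1) there must be a node $j\in W_\nu$ with

$$x(j)\ge\lambda\,(1+c_1|j-i|^{1/2})\,x(i).$$

This is a link in the sense of (2.9) with $C_1=c_1^{-2}$. Repeating the argument from $j$ proves (iii). ■

**Theorem 3.1:** *Let $d\ge2$, assume (R) and (S), and let $0<\delta\le1/4$. There are constants $C,h_0,\nu_0$, $q>1$ and $0<\vartheta<1$, depending only on $d,f,\psi,K,\delta$, such that for $h\le h_0$ and $\nu\ge\nu_0$*

$$u_h^{(\nu)}\le u_h^{(\nu+1)}\le u_h^*\le\bar u_h^{(\nu+1)}\le\bar u_h^{(\nu)},$$

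$$\|\bar u_h^{(\nu)}-u_h^{(\nu)}\|_\infty\le Ch^2\min\big(\vartheta^\nu,\ \exp(-q^\nu)+h^{1-\delta}\big).$$

**Proof:** The ordering is contained in Lemma 1.1 and Remark 1.1. Lemma 3.1 (i), (ii) gives $E_\nu\le C\vartheta^\nu$.

Suppose that $\nu\ge2$ and $E_\nu\ge h^{1-\delta}$. By (1.4) and Lemma 3.1 (iii) there is a chain with $x(i_0)=E_\nu$ and $p=\lfloor(\nu-2)/m\rfloor$ links. Lemma 2.4 with $\varepsilon=\min(E_\nu,1/16)$ yields $\varepsilon\le\exp(-\exp(p/C))$. Since $E_\nu\le16K_1\varepsilon$, we obtain in all cases

$$E_\nu\le C\exp(-q^\nu)+h^{1-\delta}$$

with some $q>1$.

It remains to examine Step 3. The function $w=h^{-2}w_h$ solves $w-Pw=(y^\nu-x^\nu)^+$ off $S^\circ$. The right-hand side is supported in $W_{\nu-1}\subseteq B$, where it is at most $x\le E_\nu$. By (2.4) and Lemma 1.1,

$$\{D\le-R-1\}\subseteq S^\circ\subseteq\{D<R\}.$$

Facts (a) and (b) give $0\le w\le CE_\nu$. The scaled residual $(1-P)(x^\nu+w)+\gamma$ is nonnegative off $S^\circ$ by construction. On $S^\circ$ it equals $\gamma-Pw\ge\gamma_0-C\vartheta^\nu$. So the test in Step 3 succeeds for all $\nu\ge\nu_0$, and then $\bar u_h^{(\nu)}-u_h^{(\nu)}\le Ch^2E_\nu$. ■

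Exact termination depends on the smallest positive values of $x$. To control them we replace $f$ by $f+t$, $t\in\mathbb R$, and mark the corresponding objects by a subscript $t$. For $d=2$ we also use a condition which excludes flat pieces of $\Gamma$:

**(N)** There are $C,\kappa>0$ such that $\{z\in\Gamma\mid|n(z)\cdot e|\le\varepsilon\}$ has length at most $C\varepsilon^\kappa$, for all unit vectors $e$ and all $0<\varepsilon\le1$.

**Remark 3.1:** Under (R), condition (N) holds if the curvature of $\Gamma$ has only zeros of finite order. Indeed, $\Gamma$ is then covered by finitely many arcs, on each of which some derivative of the normal angle is bounded away from zero, and van der Corput's sublevel estimate applies. As the components of $\Gamma$ are closed curves, this includes every analytic $\Gamma$. By [10], $\Gamma$ is analytic if (R) holds and $g$ is analytic.

**Lemma 3.2:** *Let $d=2$. For almost every $t$ at which (R) and (N) hold, there is a $\delta\in(0,1/4]$ such that for all small $h$ no node $i$ satisfies*

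$$0<x_t(i)<h^{1-\delta}\quad\text{and}\quad|n_t(i)\cdot\tau|\le h^{1/2}\ \text{ for some }\tau\in\mathbb Z^2,\ 0<|\tau|\le h^{-3\delta/8}. \tag{3.2}$$

**Proof:** Both $x_t$ and $v_t$ increase with $t$ by the comparison principle. We take $K_1=1$ in (2.4) and begin with two estimates for $t<t'$.

First, if (R) holds at $t$ and $0<x_t(i)\le1$, then

$$x_{t'}(i)-x_t(i)\ge c\,(t'-t)/h. \tag{3.3}$$

Indeed, $(1-P)(x_{t'}-x_t)=(t'-t)/4$ on $F_t$. So it suffices to show that the expected exit time from $F_t$ is at least $c/h$. Put $\varphi=D_t-R$ and $\beta=\varphi(1-h\varphi/c_0)$. On the set $\{0<\varphi<c_0/h\}\subseteq F_t$ we have $|P\beta-\beta|\le Ch$, and outside it $\beta\le0$. From a node with $1\le\varphi\le2$ the expected exit time is therefore at least $c/h$. The ascending path leads from $i$ to such a node within $F_t$ in a bounded number of steps. This proves (3.3).

Second, let (R) hold at $t$ and $t'$, and let $z\in\Gamma_t$. Then a nearest point $z'\in\Gamma_{t'}$ satisfies

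$$|z-z'|\le C(t'-t),\qquad|n_t(z)-n_{t'}(z')|\le C(t'-t)^{1/2}. \tag{3.4}$$

Indeed, $-\Delta(v_{t'}-v_t)\le t'-t$ in $\Omega\setminus\Lambda_{t'}$, with zero boundary values. The usual barrier for an exterior disc gives $v_{t'}-v_t\le C(t'-t)\operatorname{dist}(\cdot,\Lambda_{t'})$. The point $z$ is not interior to $\Lambda_{t'}\subseteq\Lambda_t$, so

$$c|z-z'|^2\le v_{t'}(z)\le C(t'-t)|z-z'|.$$

For a small fixed $r_0$, consider the open discs of radius $r_0$ centred at $z+r_0n_t(z)$ and at $z'-r_0n_{t'}(z')$. The first misses $\Lambda_t$ and the second lies in $\Lambda_{t'}$, so they are disjoint. Thus $|n_t(z)+n_{t'}(z')|\ge2-|z-z'|/r_0$, and the parallelogram identity completes (3.4).

For $\mu\in\mathbb N$ let $T_\mu$ be the set of $t\in[-\mu,\mu]$ with the following properties. Condition (R) holds, and (N) holds with $C=\mu$, $\kappa=1/\mu$. The finitely many constants attached to $t$ in (2.1), (2.4) and the two arguments above, including the threshold for $h$, can be taken in $[1/\mu,\mu]$. These sets exhaust the parameters under consideration. We fix $\mu$ and put $\kappa=1/\mu$, $\delta=\kappa/4$.

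Call a node *critical* if it satisfies (3.2) for some $t\in T_\mu$. For each critical node $i$ select one such pair $(t_i,\tau_i)$. Divide $[-\mu,\mu]$ into intervals of length $h$. Consider the critical nodes with $t_i$ in a given interval and with a given $\tau_i=\tau$, and let $t'$ be the largest of their parameters.

By (2.4) and (3.4), each of the corresponding points $hi$ lies within $Ch$ of an arc of $\Gamma_{t'}$ of length $h$ on which $|n_{t'}\cdot\tau|/|\tau|\le Ch^{1/2}$. These arcs have bounded overlap. By (N) there are at most $Ch^{\kappa/2-1}$ such nodes. Summing over the $O(h^{-1})$ intervals and the $O(h^{-3\delta/4})$ vectors $\tau$, we find at most $Ch^{\kappa/2-2-3\delta/4}$ critical nodes.

For a fixed node, the $t\in T_\mu$ with $0<x_t(i)<h^{1-\delta}$ form a set of diameter at most $Ch^{2-\delta}$, by (3.3). Hence the $t\in T_\mu$ for which (3.2) occurs have outer measure at most

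$$Ch^{\kappa/2-7\delta/4}=Ch^{\kappa/16}.$$

This is summable over $h=2^{-k}$. The Borel–Cantelli lemma, applied for each $\mu$, finishes the proof. ■

**Theorem 3.2:** *Consider (1.1) with load $f+t$. For almost every $t$ at which (R) holds, and for every $K$, there are $C,h_0>0$ with the following property. For $h\le h_0$ and every start satisfying (S), the scheme stops with $u_h^{(\nu)}=\bar u_h^{(\nu)}=u_h^*$ after*

*(i) at most $C\log(1/h)$ steps, for every $d\ge2$;*

*(ii) at most $C\log\log(1/h)$ steps, if $d=2$ and (N) holds at $t$.*

**Proof:** By Lemma 3.1 (iii) and Remark 1.1 it suffices to bound the number of links in a chain.

If $x_t(i)>0$ and $t'>t$, then $x_{t'}(i)-x_t(i)\ge(t'-t)/(2d)$. So the $t$ for which $0<x_t\le h^{d+1}$ at some node have measure at most $2dh$. By the Borel–Cantelli lemma, for almost every $t$ and all small $h$,

$$x_t>h^{d+1}\quad\text{on }F_t. \tag{3.5}$$

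Since $M_k\ge\lambda$, this proves (i).

For (ii) take $\delta$ from Lemma 3.2. Suppose that a link with $x(i_{k-1})<h^{1-\delta}$ is short. Then $|\tau_k|\le C_1h^{-\delta/4}\le h^{-3\delta/8}$ and $x(i_k)\le h^{1-9\delta/8}$. Lemma 2.3 gives

$$|n(i_{k-1})\cdot\tau_k|\le C(h^{1-9\delta/8}+\ell h^{1-\delta/2})\le h^{1/2},$$

which contradicts Lemma 3.2. Thus all links starting below the level $h^{1-\delta}$ are long, and by (3.5) there are at most $C/\delta$ of them. The remaining links form a chain to which Lemma 2.4 applies with $\varepsilon=h^{1-\delta}$. ■

## 4. The Nested Iteration

As in [9], nested iteration takes $u_h^{(0)}$ to be the multilinear interpolant of the result on the next coarser grid, here $u_{2h}^*$. The set $S_0$ is then defined by (1.3). This first test is the only place where the scaling $A_h=-h^2\Delta_h$ affects the iterates.

**Lemma 4.1:** *Under (R), nested iteration satisfies (S) for all small $h$, with $K$ independent of $h$.*

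**Proof:** In a fixed neighbourhood of $\Lambda$ we have $u\in C^{1,1}$. Lemma 2.2 on the coarse grid shows that $u_h^{(0)}-u$ and $A_hu_h^{(0)}-f_h$ are $O(h^2)$ there. A node of $S_0$ in this neighbourhood therefore has $v\le Ch^2$, and lies within $Ch$ of $\Lambda$. Outside the neighbourhood $v\ge c$, while both quantities tend to zero uniformly. So no node there belongs to $S_0$.

Conversely, by (2.4), each point of $\Lambda$ lies within $Ch$ of a coarse cell inside $\Lambda$ such that $u_{2h}^*=\psi$ at its vertices and at their coarse neighbours. Up to $O(h^3)$, the left and right sides of the test (1.3) are

$$0\ \text{ and }\ h^2(g-\Delta\psi)\quad\text{at a vertex},\qquad \tfrac12h^2\Delta\psi\ \text{ and }\ h^2(g+\Delta\psi)\quad\text{at the centre}.$$

Here $g\ge c$ and $\Delta\psi$ are evaluated at the centre. If $\Delta\psi\le0$, the vertices belong to $S_0$. Otherwise the centre does. ■

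Theorems 3.1 and 3.2 thus apply to nested iteration. For constant $g$, conditions (R) and (N) can be dropped from the termination result.

**Corollary 4.1:** *Let $d=2$, let $f,\psi\in C^\infty(\bar\Omega)$ with $\psi<0$ on $\partial\Omega$, and let $f+\Delta\psi$ be constant. For almost every $t\in\mathbb R$, nested iteration for the load $f+t$ finds $u_h^*$ exactly in $O(\log\log(1/h))$ steps on the grid of size $h$. The linear systems solved on all grids together have $O(h^{-2}\log\log(1/h))$ unknowns.*

**Proof:** Suppose first that $\Lambda_t=\emptyset$, as is the case for $t\ge g$. The proof of Lemma 2.2, without $w_2$, gives $u_h^*-u=O(h^2)$. For small $h$ both $S_0$ and the discrete contact set are then empty, and $u_h^{(1)}=u_h^*$.

For $t<g$ the functions $\tilde v_t=v_t/(g-t)\ge0$ solve $\Delta\tilde v_t=1_{\{\tilde v_t>0\}}$. Their boundary values $-\psi/(g-t)$ depend continuously on $t$ and increase at a locally uniform positive rate. For such a family in dimension at most four, the free boundary has no singular points for almost every $t$ [5; Thm. 1.1]. The planar case goes back to [11]. At a regular point the free boundary is an analytic curve with the contact set on one side [2], [10].

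Hence (R) and (N) hold for almost every $t$ with $\Lambda_t\neq\emptyset$. Lemma 4.1 and Theorem 3.2 (ii) give the number of steps. The last assertion follows by summing a geometric series, since the finitely many coarse grids need finitely many steps by Lemma 1.1. ■

**Remark 4.1:** After a change of sign, Corollary 4.1 covers the planar model problem of [12] for almost every value of its constant load. For the load $20$ and a cold start, the counts reported there grow from 5 at $h=2^{-4}$ to 165 at $h=2^{-10}$.

## 5. Conclusion

For the difference Laplacian with smooth data and a regular free boundary, nested iteration makes Scheme II superlinearly convergent, uniformly in $h$, down to the level $h^{3-\delta}$. The iterates come with computable upper bounds of the same quality. In the plane, under (N) and for almost every load parameter, the finite termination of [9; Thm. 1.2] takes $O(\log\log(1/h))$ steps.

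These results use the lattice structure and are not claimed for general T-monotone matrices. They do not cover the torsion example of [9], whose obstacle is not smooth and meets the boundary data. We have not determined whether the order $\log\log(1/h)$ is optimal, or whether it holds for $d\ge3$.

## References

[1] BOKANOWSKI, O.; MAROSO, S.; ZIDANI, H.: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal., **47** (2009) 3001–3026.

[2] CAFFARELLI, L. A.: The regularity of free boundaries in higher dimensions. Acta Math., **139** (1977) 155–184.

[3] CAFFARELLI, L. A.: The obstacle problem revisited. J. Fourier Anal. Appl., **4** (1998) 383–402.

[4] CHENG, X.-L.; XUE, L.: On the error estimate of finite difference method for the obstacle problem. Appl. Math. Comput., **183** (2006) 416–422.

[5] FIGALLI, A.; ROS-OTON, X.; SERRA, J.: Generic regularity of free boundaries for the obstacle problem. Publ. Math. IHÉS, **132** (2020) 181–292.

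[6] GRÄSER, C.; KORNHUBER, R.: Multigrid methods for obstacle problems. J. Comput. Math., **27** (2009) 1–44.

[7] HINTERMÜLLER, M.; ITO, K.; KUNISCH, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim., **13** (2003) 865–888.

[8] HINTERMÜLLER, M.; ULBRICH, M.: A mesh-independence result for semismooth Newton methods. Math. Program., **101** (2004) 151–184.

[9] HOPPE, R. H. W.: Two-sided approximations for unilateral variational inequalities by multi-grid methods. Optimization, **18** (1987) 867–881.

[10] KINDERLEHRER, D.; NIRENBERG, L.: Regularity in free boundary problems. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), **4** (1977) 373–391.

[11] MONNEAU, R.: On the number of singularities for the obstacle problem in two dimensions. J. Geom. Anal., **13** (2003) 359–389.

[12] PAPADOPOULOS, I. P. A.; HINTERMÜLLER, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

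[13] RADZIK, T.: Fractional combinatorial optimization. In: Handbook of Combinatorial Optimization, Vol. 1. Kluwer, Boston, 1998, 429–478.
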